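# A Counting Proof of the Greedy Guarantee for SONET Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the partition of the edges of a simple graph into rings of at most $C$ edges, where a ring costs its number of vertices. We prove by direct counting, for every $C$, the guarantee that Brauner and Lemaire stated for the Greedy Algorithm. The proof uses neither duality nor induction on the capacity. It also covers a case in which the original argument fails.

**key-words:** set-covering, greedy algorithm, edge partition.

## Introduction

In a SONET network with unit demands, the demands are grouped into rings of capacity $C$, and each ring needs one multiplexer at each of its nodes. Minimizing the number of multiplexers is the problem known as ADRL, or $k$-Edge Partition. Goldschmidt, Hochbaum, Levin and Olinick [4] show that it is $\mathcal{NP}$-hard for $C\ge3$ and give an $\mathcal O(\sqrt C)$-approximation; see also [1].

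Chvátal's analysis [3] bounds the ratio of the Greedy Algorithm by $1+\frac12+\dots+\frac1C$. Brauner and Lemaire [2] state a better bound $\alpha(C)$, asymptotic to $\frac12\ln C$. Their proof, the only one we know of, builds a dual solution by induction on $C$. For rings with fewer than $C$ edges, it relies on $\alpha$ being increasing. However, $\alpha(6)=\frac{229}{120}>\frac{53}{30}=\alpha(7)$, and the proposed dual solution can be infeasible (appendix A).

The theorem is nevertheless true as stated. Our proof rests on one fact: the expensive rings selected by the algorithm are vertex-disjoint. This settles in a few lines all optimal rings with enough vertices to carry $C$ edges, and replaces both the forest count and the main computation of [2]. The rest of the proof is needed only because of the smaller rings, where the argument of [2] breaks down.

Three ideas come from earlier work. The pricing of edges is Chvátal's. The price threshold $\frac{C+1}{C}$, beyond which only small trees remain, comes from [2]. The deletion step in lemma 2 is a standard argument for densest subgraphs (see for instance [5]). Everything we use is proved below.

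## 1 Rings and prices

Let $E$ be the edge set of a simple graph and let $C\ge1$ be an integer. A *ring* is a nonempty set $A\subseteq E$ of at most $C$ edges. Its cost is $|V(A)|$, where $V(A)$ is the set of its endpoints. The minimum cost of a partition of $E$ into rings is denoted by $\mathrm{OPT}$.

*Greedy* repeatedly selects a ring $B$ of uncovered edges that minimizes $|V(B)|/|B|$, with ties broken arbitrarily. This ratio is the *price* $\theta(e)$ of each edge $e\in B$. We write $\theta(F)=\sum_{e\in F}\theta(e)$, so the greedy solution costs $\theta(E)$.

Fix an optimal partition and a run of Greedy. We may assume that all their rings are connected. Indeed, splitting a ring into components preserves the cost. Moreover, the components of a ring of minimum ratio all have that ratio, so Greedy may select them one after the other.

## 2 Guarantee of the Greedy Algorithm

**Theorem 1** (stated in [2]) **:**
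*Let $C\ge1$, and let $w=\left\lceil\frac{1+\sqrt{1+8C}}2\right\rceil$ be the least positive integer with $\binom w2\ge C$. On every simple graph, every run of Greedy costs at most $\alpha(C)\,\mathrm{OPT}$, where*
$$\alpha(C)=\sum_{k=w}^{C}\frac1k+\frac1w\left(\frac{C+1}{C}\left\lfloor\frac{w-1}2\right\rfloor+2\left\lceil\frac{w-1}2\right\rceil\right).$$

The capacity is fixed throughout, and empty sums are zero. Put
$$c=1+\frac1C,\qquad \delta=1-\frac c2=\frac{C-1}{2C},\qquad \bar\theta(e)=\min(\theta(e),c),$$
$$g(v,m)=\sum_{k=v}^m\frac1k+c+\delta-\frac cv,\qquad
f(v,m)=\begin{cases}g(v,m)&v\text{ even,}\\ g(v,m)-\delta/v&v\text{ odd.}\end{cases}$$
Then $\alpha(C)=f(w,C)\ge1$.

Consider a ring $A$ of the optimal partition, with $v$ vertices and $m$ edges, so that $v-1\le m\le C$. Number its edges $e_m,e_{m-1},\dots,e_1$ in order of selection. Just before $e_k$ is selected, $\{e_k,\dots,e_1\}$ is an available ring. Hence
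$$\theta(e_k)\le \frac vk,\qquad \bar\theta(e_k)\le b_k:=\min\left(c,\frac vk\right).$$
Since $b_k=c$ for $k<v$ and $b_k=v/k$ for $k\ge v$, we obtain
$$\bar\theta(A)+\delta v\ \le\ \sum_{k=1}^m b_k+\delta v\ =\ v\,g(v,m).\tag1$$

It remains to pay for the greedy rings of price above $c$, which we call *expensive*.

**Lemma 1 :**
*The expensive rings are pairwise vertex-disjoint. If there are $T$ of them, then $\theta(E)\le\bar\theta(E)+2\delta T$.*

**proof :**
A connected ring with $p$ edges has at most $p+1$ vertices, so an expensive ring is a tree with $p<C$ edges. When it is selected, no other uncovered edge touches it, since adding that edge would lower its ratio. It is therefore vertex-disjoint from all later rings. Its cost exceeds $cp$ by $1-p/C\le2\delta$. □

Take one edge from each expensive ring. These edges form a matching, so $A$ contains at most $\lfloor v/2\rfloor$ of them. With (1), this gives
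$$\theta(E)\le\sum_A |V(A)|\;f\big(|V(A)|,|A|\big),$$
where $A$ ranges over the optimal rings. For $w\le v\le C$ we have
$$g(v,C)-g(v+1,C)=\frac1v\left(1-\frac c{v+1}\right)\ge\frac\delta v,$$
and so
$$g(v,m)\le g(w+1,C)\le\alpha(C)\qquad\text{for } v>w.\tag2$$
Also $f(w,m)\le\alpha(C)$ and $f(2,1)=g(2,1)=1$. **This proves the theorem whenever each optimal ring has at least $w$ vertices or is a single edge.** In particular, it proves the theorem for $C\le3$.

From now on $C\ge4$. To handle the smaller rings, we use lemma 1 in the form
$$\theta(E)\le\bar\theta(E)+\delta\,|V(E)|\tag3$$
and count the vertices of the whole graph. A *prefix* of $A$ is the set of its edges covered during the first $i$ iterations, for some $i\ge0$.

**Lemma 2 :**
*For any choice of a prefix $Q_A$ in each optimal ring $A$,*
$$|V(E)|\le\sum_A\big(|V(A)|-|V(Q_A)|+\theta(Q_A)\big).$$

**proof :**
Let $X$ be the set of vertices of $V(E)$ that lie in no set $V(A)\setminus V(Q_A)$. It suffices to show that $|X|\le\sum_A\theta(Q_A)$.

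For a greedy ring $B$, let $X_B$ be the set of vertices of $X$ that $B$ is the first to contain. Let $F_B$ be the set of edges of $B$ that meet $X_B$. Deleting $F_B$ from $B$ removes at least $|X_B|$ vertices, and leaves either nothing or a ring whose ratio is at least that of $B$. Thus $|V(B)|-|X_B|\ge\theta(B\setminus F_B)$, that is, $|X_B|\le\theta(F_B)$.

Let $e\in F_B$ have an endpoint $u\in X_B$, and let $A$ be the optimal ring containing $e$. Since $u\in X$, the prefix $Q_A$ contains an edge at $u$. That edge was selected no earlier than $B$, so $e\in Q_A$. The sets $F_B$ are thus disjoint subsets of $\bigcup_A Q_A$, and summing over $B$ ends the proof. □

By (3) and lemma 2, it suffices to find in each optimal ring $A$ a prefix $Q$ whose *charge*
$$\Phi(Q)=\bar\theta(A)+\delta\big(v-|V(Q)|+\theta(Q)\big)$$
is at most $v\,\alpha(C)$. Fix $A$, and put $N=\binom v2$ and $M=\min(C,N)\ge m$. Define the *saving* of $Q$ as $s(Q)=v\,g(v,M)-\Phi(Q)$. By (1),
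$$s(\emptyset)\ge\sum_{k=m+1}^M\frac vk\ge0.\tag4$$
For dense rings we use a short nonempty prefix.

**Lemma 3 :**
*Let $r\in\{0,1\}$ and suppose that $3v\le2c(m-r)$. Let $Q$ be the shortest prefix with more than $r$ edges. If $Q$ has $q$ edges and $y$ vertices, then*
$$s(Q)\ge\delta\left(y-\frac{rv}M-\frac{v(q-r)}{M+q-2r-1}\right)+\rho,
\qquad\text{where }\rho=\sum_{e_k\in A\setminus Q}\big(b_k-\bar\theta(e_k)\big)\ge0.$$

**proof :**
Put $j=m-r$, $t=q-r$ and $x=v/j$. The edges $e_j,\dots,e_{j-t+1}$ are selected together, so each has price at most $x$. For $0\le i<t$ we have $\frac i{j+t-1}\le\min(\frac12,\frac ij)$. Since $\frac32x\le c$ and $x(1+\frac ij)\le\frac v{j-i}$, it follows that $b_{j-i}\ge x\big(1+\frac i{j+t-1}\big)$. Summing and using $\delta\le\frac12$, we get
$$\sum_{i<t}b_{j-i}\ \ge\ xt+\delta xt\,\frac{t-1}{j+t-1}\ =\ (1+\delta)xt-\frac{\delta vt}{j+t-1}.$$
These $t$ edges contribute at most $(1+\delta)xt$ to $\bar\theta(A)+\delta\theta(Q)$. If $r=1$, the edge $e_m$ contributes at most $b_m+\delta v/m$. Hence
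$$\Phi(Q)\le v\,g(v,m)+\delta\left(\frac{rv}m+\frac{v(q-r)}{m+q-2r-1}\right)-\delta y-\rho.$$
Replacing $m$ by $m+1$ on the right adds $\frac v{m+1}$ to the first term. It lowers the parenthesis by at most $\frac v{m(m+1)}+\frac vm\le\frac{2v}{m+1}$. The right side is therefore nondecreasing in $m$, and we may replace $m$ by $M$. □

The fraction involving $q$ in lemma 3 increases with $q$, so it can be bounded by setting $q=\binom y2$.

**Lemma 4 :**
*If $5\le v\le w$, some prefix saves at least $\delta$.*

**proof :**
Note that $M\ge\binom{v-1}2+1$ and $N\ge2v$. If $m<\min(M,2v)$, then (4) gives $s(\emptyset)\ge\frac12$. Otherwise, either $m\ge2v$, or $m=C$ and $cm=C+1\ge\binom{v-1}2+2\ge\frac32v$. So lemma 3 applies with $r=0$. Since
$$y(v+1-y)\le\frac{(v+1)^2}4\le(v-1)(v-2)\le2(M-1),$$
we have
$$\frac{vq}{M+q-1}\le\frac{vy(y-1)}{2(M-1)+y(y-1)}\le y-1.\qquad\square$$

We can now finish the proof of theorem 1.

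**Case 1: $v\ge w$ or $v=2$.**

If $v=w$ is odd, then $v\ge5$, and lemma 4 gives a charge of at most $w\,g(w,C)-\delta=w\,\alpha(C)$. Otherwise $g(v,m)\le\alpha(C)$, as seen at (2) and just after it, and the empty prefix suffices.

**Case 2: $3\le v<w$.**

Here $M=N<C$, and so $\delta\ge\frac N{2(N+1)}$.

The numbers $f\big(u,\binom{u-1}2+1\big)$ are nondecreasing for $u\ge4$. Indeed, the step from $u$ to $u+1$ loses at most $\frac{1+\delta}u\le\frac3{2u}$, while the $u-1$ new terms of the sum add at least $(u-1)/\big(\binom u2+1\big)\ge\frac3{2u}$. Since $C>\binom{w-1}2$, we get $f(v+1,N+1)\le\alpha(C)$. It therefore suffices to save
$$D_v=v\big(g(v,N)-f(v+1,N+1)\big)=1-\frac v{N+1}-\frac c{v+1}+\begin{cases}\frac{\delta v}{v+1}&v\text{ even,}\\0&v\text{ odd.}\end{cases}$$

- For $v=3$, we have $D_3<0$, and the empty prefix suffices.
- For $v=4$, we have $D_4=\frac1{35}+\frac65\delta\le\frac43\delta$. If $m\le5$, then $s(\emptyset)\ge\frac23\ge\frac43\delta$. If $m=6$, lemma 3 with $r=0$ saves at least $\frac43\delta$, $\frac32\delta$, $\frac{20}{11}\delta$ for $y=2,3,4$ respectively.
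- For $v=5$, we have $D_5\le\frac6{11}-\frac16<\frac5{11}\le\delta$, and lemma 4 applies.

Now let $v\ge6$. From $c+\delta\ge\frac32$ we get $D_v\le1+\delta-\frac v{N+1}-\frac3{2(v+1)}$. The lower bound on $\delta$ then gives
$$D_v\le3\delta\left(1-\frac vN\right)+\mu,\qquad\text{where }\mu=\frac{v+2}{2(N+1)}-\frac3{2(v+1)}=\frac{9v-v^2-2}{4(v+1)(N+1)}.$$
For $v=6,7,8$, the value of $\mu$ is $\frac1{28},\frac3{176},\frac1{174}$, and for $v\ge9$ it is negative. Thus $\mu\le\min\big(\frac1{28},\frac1{N+1}\big)$.

If $m<2v$, then $m/N\le\frac{11}{15}$, and (4) gives $s(\emptyset)\ge v(1-\frac mN)\ge\frac85>D_v$.

If $m\ge2v$, we apply lemma 3 with $r=1$. Its conclusion can be rewritten as
$$s(Q)\ge3\delta\left(1-\frac vN\right)+\delta\varepsilon+\rho,\qquad\text{where }\varepsilon=y-3-\left(1-\frac2N\right)\frac{v(q-3)}{N+q-3}.$$
Only the amount $\mu$ remains to be found.

*Suppose that $Q$ is not a triangle.* If $y=3$, then $q=2$ and $\varepsilon=\frac{v(N-2)}{N(N-1)}\ge\frac2N$. If $y\ge4$, then $q-3\le\frac12(y-3)(y+2)$ and $(y+2)(v+3-y)\le\lfloor(v+5)^2/4\rfloor\le2N$. Hence
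$$\frac{v(q-3)}{N+q-3}\le\frac{v(y+2)(y-3)}{2N+(y+2)(y-3)}\le y-3,$$
and again $\varepsilon\ge\frac2N$. In both cases $\delta\varepsilon\ge\frac1{N+1}\ge\mu$.

*Suppose that $Q$ is a triangle.* Then $\varepsilon=0$. The next edge $e_{m-3}$ has an endpoint outside $V(Q)$, and its price is at most $\frac v{m-3}\le\frac23$. If $Q\cup\{e_{m-3}\}$ is a prefix, we use it instead of $Q$ and save at least $\delta/3>\mu$ more. Otherwise $e_{m-4}$ is selected together with $e_{m-3}$, so
$$\rho\ge\frac v{m-4}-\frac v{m-3}\ge\frac v{(N-3)(N-4)}.$$
This bound is positive, and it equals $\frac1{22},\frac7{306},\frac1{75}$ for $v=6,7,8$. Hence $\rho\ge\mu$.

Every optimal ring thus has a prefix of charge at most $v\,\alpha(C)$. Summing over the optimal rings proves theorem 1. □

## 3 Conclusion

The guarantee $\alpha(C)$ holds for every capacity and every way of breaking ties. For optimal rings with at least $w$ vertices, it follows at once from the disjointness of the expensive rings. A smaller ring may have a total price above $\alpha(C)$ times its cost, and lemma 2 makes up for this by counting shared vertices only once. We make no claim that the ratio is tight.

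## A An infeasible dual solution

Inequality (1) of [2] asserts that $\theta(A)\le\alpha(C)\,|V(A)|$ for every ring $A$. Here is a counterexample with $C=7$.

Let $A$ be the complete graph on $\{1,2,3,4\}$. Glue a new $K_4$ along the edge $13$ and another along the edge $24$. Join $2$ to $3$, and $4$ to $1$, by two new paths of six edges each.

No ring has ratio below $\frac23$, so Greedy may first select the two new copies of $K_4$. After that, no ring contains two cycles, so no ratio is below $1$. Greedy may then select the 7-cycles through $23$ and through $41$. The edges $12$ and $34$ are left isolated. Therefore
$$\frac{\theta(A)}{|V(A)|}=\frac14\left(\frac23+\frac23+1+1+2+2\right)=\frac{55}{30}>\frac{53}{30}=\alpha(7).$$

## B The continuous relaxation

The argument of [2] aims at comparing Greedy with the best fractional cover. Theorem 1 does not need this, but our proof gives it too.

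Take an optimal fractional cover $(x_A)$. By moving weight to sub-rings, we may assume that its rings are connected and that each edge is covered with weight exactly $1$. Weight every sum over $A$ by $x_A$. Only lemma 2 needs an adjustment.

Let $1-\xi_u$ be the total weight of the rings $A$ with $u\in V(A)\setminus V(Q_A)$. We must show that $\sum_u\xi_u\le\sum_Ax_A\theta(Q_A)$. As before, each edge at $u$ of the first greedy ring containing $u$ belongs to $Q_A$ for rings $A$ of total weight at least $\xi_u$. The inequality $|X_B|\le\theta(F_B)$ holds for any vertex set $X$. Applying it to $X=\{u:\xi_u>\tau\}$, summing over $B$ and integrating over $\tau\in[0,1]$ gives the claim.

## References

[1] Nadia Brauner, Yves Crama, Gerd Finke, Pierre Lemaire, and Christelle Wynants. Approximation algorithms for the design of SDH/SONET networks. *RAIRO Operations Research*, 37(4):235–247, 2003.

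[2] Nadia Brauner and Pierre Lemaire. A Set-Covering Approach for SONET Network Design. *Les Cahiers du Laboratoire Leibniz*, 62, 2002.

[3] Vašek Chvátal. A Greedy Heuristic for the Set-Covering Problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[4] Olivier Goldschmidt, Dorit S. Hochbaum, Asaf Levin, and Eli V. Olinick. The SONET Edge-Partition Problem. *Networks*, 41(1):13–23, 2003.

[5] Samir Khuller and Barna Saha. On Finding Dense Subgraphs. In *Proceedings of ICALP*, 2009.
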